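# SPECTRAL CONTRASTIVE LEARNING WITH A SUPERVISED LOSS, BEYOND LINEAR ENCODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DIET learns representations by predicting the index of each training example. For a linear encoder, DIET with mean squared error and an isometric classifier head is known to have the same global minimizers as the spectral contrastive loss. We determine what happens when the features themselves are trained. First, we characterize the encoder classes with an affine last layer for which the equivalence holds on all datasets. Apart from a one-dimensional exception, they are the classes that behave as linear models on fixed features. In particular, the equivalence fails for a fixed ReLU architecture once there are enough views. Then, we bound the disagreement for every architecture with a linear last layer. The bound vanishes for linear encoders and is at most $m/4$ on a scale where the zero encoder has loss $m$. One-hidden-layer ReLU networks show that this is sharp in both directions. Finally, we show that a quadratic penalty in place of the isometry constraint restores an exact equivalence. The resulting supervised loss matches the spectral contrastive loss in optimal value, global minimizers and critical points, up to an explicit linear map, for every such architecture and every dataset.

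## 1 INTRODUCTION

Contrastive learning (CL) trains an encoder by comparing pairs of augmented views. DIET (Balestriero, 2023) avoids pairs: it treats each training example as a class and fits a linear classifier on top of the encoder. The main theorem of *Memory-Efficient Self-Supervised Contrastive Learning with a Supervised Loss*, which we cite as [S-DIET], connects the two methods. For a linear encoder and an isometric head, DIET with mean squared error (MSE) and the spectral contrastive loss have the same global minimizers.

That paper remarks that the exact equivalence breaks for nonlinear models, but gives neither a counterexample nor a bound. At the other extreme, both losses are known to select a leading eigenspace when the encoder is unrestricted (Zhai et al., 2025). Networks with trainable features and limited capacity lie between these two cases, which leaves three questions:

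- For which encoder classes does the equivalence hold?
- When it fails, how suboptimal can a solution of one loss be for the other?
- Is there a supervised loss that is equivalent to spectral CL for every architecture?

We answer all three. Theorem 4.3 gives a necessary and sufficient condition on the encoder class. Its proof rests on a rigidity theorem for families of subspaces, which is our main technical contribution. Theorem 4.5 extends the linear result to a two-sided bound for arbitrary architectures, and Theorem 4.6 shows that its worst case is sharp. Theorem 5.1 gives a supervised loss for which the exact equivalence needs only a linear last layer.

## 2 RELATED WORK

**DIET.** The method is due to Balestriero (2023). Memory-efficient versions are developed in [S-DIET] and by Gan et al. (2025). The equivalence in [S-DIET] uses the description of linear spectral CL by Xue et al. (2023). It extends to encoders $A\phi(x)$ with fixed $\phi$ by renaming the input, and we regard that case as known. Reizinger et al. (2025) prove identifiability for DIET with cross entropy under a generative model.

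**Spectral Theory of Contrastive Learning.** HaoChen et al. (2021) introduced the spectral contrastive loss and related it to low-rank approximation. Zhai et al. (2025) show that, for unrestricted encoders, balanced MSE classification and spectral CL both recover leading singular functions of a conditional expectation operator. Luthra et al. (2026) use this description to study downstream tasks. In these settings the coordinates of the encoder range freely over a linear space, so a single subspace maximizes all eigenvalues at once. Saunshi et al. (2022) show that the function class matters for CL. We ask when it makes the two losses disagree.

**Networks with a Linear Last Layer.** Optimizing out a least-squares head gives a trace criterion (Webb & Lowe, 1990). Optimizing out the last layer of an Eckart–Young loss gives a sum of squared eigenvalues (Chapman et al., 2024). The two formulas in our Lemma 4.2 are versions of these facts and are not new. Our results compare the maximizers of the two criteria over a nonlinear class.

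**Supervised and Regularized Formulations.** Balestriero & LeCun (2024) relate supervised and self-supervised objectives through the choice of labels. Bojanowski & Joulin (2017) regress embeddings onto per-example targets. Spectral CL can be written as an invariance term plus a penalty on the second moment of the embeddings (Cabannes et al., 2023; see also Garrido et al., 2023). Section 5 borrows the form of that penalty and applies it to the head, so the encoder is only evaluated on single views.

## 3 BACKGROUND: SPECTRAL CONTRASTIVE LEARNING AND DIET

Let $\mathcal X$ be a finite set of views. A *dataset* is a distribution of pairs $(x,y)\in\mathcal X\times[n]$ in which the index $y$ is uniform. We think of $x$ as a random augmentation of example $y$. The marginal $p$ of $x$ has full support. An encoder is a map $f:\mathcal X\to\mathbb R^m$. A head is a matrix $W\in\mathbb R^{n\times m}$, and it is an *isometry* if $W^\top W=I_m$.

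**The Two Losses.** With $(x',y')$ an independent copy of $(x,y)$, the losses studied in [S-DIET] are

$$\mathcal L_{diet}(f,W)=\tfrac12\,\mathbb E\|Wf(x)-e_y\|^2,$$

$$\mathcal L_{scl}(f)=-\mathbb E\big[\delta_{y,y'}f(x)^\top f(x')\big]+\tfrac12\,\mathbb E\big[(f(x)^\top f(x'))^2\big].$$

**Theorem 3.1** ([S-DIET], Theorem 4.3)**.** *Let $m\le n$ and minimize over linear encoders.*

- *Every global minimizer $(f,W)$ of $\mathcal L_{diet}$ with isometric $W$ gives a global minimizer $f$ of $\mathcal L_{scl}$.*
- *Every global minimizer $f$ of $\mathcal L_{scl}$ can be paired with an isometry $W$ to give a global minimizer of $\mathcal L_{diet}$.*

**A Common Scale.** To compare loss values we use

$$D(f,W)=2n\,\mathcal L_{diet}(f,W)-n+m,\qquad S(f)=2n^2\mathcal L_{scl}(f)+m.$$

Both equal $m$ at $f=0$, and both are nonnegative by Lemma 4.2 below. For an encoder class $\mathcal F$, we write $D^*$ and $S^*$ for their infima over $f\in\mathcal F$ and all heads.

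## 4 UNDERSTANDING DIET WITH NONLINEAR ENCODERS

We make one standing assumption. Any network with a trainable linear last layer satisfies its closure condition.

**Assumption 4.1.** We have $m\le n$, the class $\mathcal F$ is nonempty, and $Af\in\mathcal F$ for all $f\in\mathcal F$ and $A\in\mathbb R^{m\times m}$.

Define $K:L^2(p)\to L^2([n])$ by $(Kg)(i)=\mathbb E[g(x)\mid y=i]$, and let $T=K^*K$. Then $0\preceq T\preceq I$ and $T\mathbf 1=\mathbf 1$. Let $V_f\subset L^2(p)$ be the span of the coordinates of $f$. We write

$$1\ge\lambda_1(f)\ge\dots\ge\lambda_m(f)\ge0$$

for the eigenvalues of the compression of $T$ to $V_f$, padded with zeros.

**Lemma 4.2.** *Let $m\le n$. For every encoder $f$,*

$$\min_W D(f,W)=m-\sum_j\lambda_j(f),\qquad \min_A S(Af)=m-\sum_j\lambda_j(f)^2 .$$

*Some isometry attains the first minimum if and only if $A=I$ attains the second. Every minimizing $A$ satisfies $\lambda(Af)=\lambda(f)$.*

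Thus DIET maximizes the sum of the eigenvalues, and spectral CL maximizes the sum of their squares. A nonlinear class may have to choose between a few large eigenvalues and many moderate ones, and the two losses can choose differently.

### 4.1 WHEN THE EQUIVALENCE HOLDS

In this subsection the last layer has a bias. Let $\mathcal H$ be the linear span of all coordinates of all encoders in $\mathcal F$, and let

$$k=\min\Big\{m-1,\ \max_{f\in\mathcal F}\operatorname{rank}\operatorname{Cov}_p(f)\Big\}.$$

This is the number of features the class can represent alongside the constant function. Infima over a network class need not be attained, so we phrase agreement in terms of minimizing sequences.

**Theorem 4.3.** *Fix $\mathcal X$, $p$ and $n\ge2m$. Let $\mathcal F$ be nonempty and closed under all affine maps $f\mapsto Af+b$. The following are equivalent.*

*(a) On every dataset with marginal $p$ and $n$ indices, some sequence $(f_t,W_t)$ with $f_t\in\mathcal F$ has $D(f_t,W_t)\to D^*$ and $S(f_t)\to S^*$.*

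*(b) Either $k\le1$, or $(h_1,\dots,h_k,0,\dots,0)$ lies in the closure of $\mathcal F$ for all $h_1,\dots,h_k\in\mathcal H$.*

*If (b) holds, both conclusions of Theorem 3.1 hold over $\mathcal F$ on every such dataset. If (b) fails, there are such a dataset and a constant $c>0$ with*

$$\big(D(f,W)-D^*\big)+\big(S(Af)-S^*\big)\ge c\qquad\text{for all }f\in\mathcal F\text{ and all }W,A. \tag{1}$$

The second alternative in (b) says that the class can choose its $k$ features independently from one fixed linear space. Affine encoders, fixed-feature models and networks that can memorize $\mathcal X$ all have this property. For $k\ge2$, the theorem shows that no other mechanism yields the equivalence on all datasets.

**Corollary 4.4.** *Let $\mathcal F$ be a fully connected ReLU architecture with biases and $M$ parameters. Suppose it has at least one hidden layer, all hidden widths at least $2$, and an affine output layer with $m\ge3$. If $\mathcal X\subset\mathbb R^d$ has more than $M/2$ points, then for every $p$ and every $n\ge2m$ some dataset satisfies (1).*

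The proofs are in Appendices B.1 to B.3.

### 4.2 HOW FAR APART THE SOLUTIONS CAN BE

The next theorem controls the failure for every architecture, with no eigengap assumption.

**Theorem 4.5.** *Suppose Assumption 4.1 holds. Let $\mu_1\ge\dots\ge\mu_m\ge0$ satisfy $\lambda_j(f)\le\mu_j$ for all $f\in\mathcal F$ and all $j$, and suppose exactly $r\ge1$ of the $\mu_j$ are nonzero. Put*

$$\delta=\sum_j\mu_j-\sup_{f\in\mathcal F}\sum_j\lambda_j(f),\qquad \rho=\delta\Big(2\mu_1-\mu_r-\frac{\delta}{r}\Big).$$

- *If $(f,W)$ is a global minimizer of $\mathcal L_{diet}$ with isometric $W$, then $S(f)-S^*\le\rho$.*
- *If $f$ is a global minimizer of $\mathcal L_{scl}$, then some isometry $W$ has $D(f,W)-D^*\le\rho/\mu_r$.*

*In particular, taking $\mu_j=1$ for all $j$, both excess losses are at most $D^*(1-D^*/m)\le m/4$.*

For linear encoders, take the $\mu_j$ to be the leading eigenvalues of $T$ compressed to the linear functions. Then $\delta=0$ and we recover Theorem 3.1, apart from the trivial case in which these eigenvalues all vanish. For a general network, one may take the leading eigenvalues of $T$. Then $\delta$ is the approximation error of the architecture for DIET, and the first bound is at most $2\delta$.

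The bound $D^*(1-D^*/m)$ is sharp in both directions, even for shallow networks and even when no two examples share a view.

**Theorem 4.6.** *Let $1\le s<m$ be integers, and let $\mathcal F$ consist of the bias-free one-hidden-layer ReLU networks from $\mathbb R^2$ to $\mathbb R^m$ of width $3sm$. For every $\varepsilon>0$ there are $\tau>0$ and two datasets, in both of which $x$ determines $y$, with the following properties.*

- *On the first, $|D^*-(m-s)|\le\varepsilon$. If $D(f,W)\le D^*+\tau$, then for every $A$,*
$$S(Af)-S^*\ge D^*(1-D^*/m)-\varepsilon.$$
- *On the second, $|D^*-(m-\sqrt{sm})|\le\varepsilon$. If $S(f)\le S^*+\tau$, then for every $W$,*
$$D(f,W)-D^*\ge D^*(1-D^*/m)-\varepsilon.$$

When $4$ divides $m$, the choices $s=m/2$ and $s=m/4$ respectively give gaps arbitrarily close to $m/4$. The proofs are in Appendices B.4 and B.5.

## 5 MAKING THE EQUIVALENCE EXACT FOR EVERY ENCODER

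By Theorem 4.3, an exact equivalence for general networks requires a change to the loss. For an isometric head, DIET regresses $f(x)$ onto row $y$ of the head:

$$\mathcal L_{diet}(f,W)=\tfrac12\,\mathbb E\|f(x)-W^\top e_y\|^2+\frac{n-m}{2n}.$$

We keep this regression and replace the isometry constraint by a penalty:

$$\mathcal L_{soft}(f,W)=\tfrac12\,\mathbb E\|f(x)-W^\top e_y\|^2+\frac1{4n}\|W^\top W-I_m\|_F^2 .$$

The first term is an average over single views, each of which uses one row of the head. The second involves neither the data nor the encoder. Write $R=4n\,\mathcal L_{soft}$, and let $C^{\dagger/2}$ denote the square root of the pseudoinverse of $C\succeq0$.

**Theorem 5.1.** *Suppose Assumption 4.1 holds. On every dataset, every $f\in\mathcal F$ satisfies*

$$\min_{A,W}R(Af,W)=\min_A S(Af). \tag{2}$$

*In particular $\inf R=S^*$. Moreover:*

- *If $(f,W)$ is a global minimizer of $\mathcal L_{soft}$, then $(W^\top W)^{\dagger/2}f$ is a global minimizer of $\mathcal L_{scl}$.*
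- *If $f$ is a global minimizer of $\mathcal L_{scl}$, then there is a head with $W^\top W=n\,\mathbb E[ff^\top]$ such that $\big((W^\top W)^{1/2}f,\,W\big)$ is a global minimizer of $\mathcal L_{soft}$.*

*For a parametrized encoder $f=Bh_\theta$ with a free last layer $B$, both statements also hold for critical points, at any $\theta$ where $\theta\mapsto h_\theta$ is differentiable. Corresponding critical points share the same $\theta$ and have equal values of $R$ and $S$.*

The proof is in Appendix B.6. Equation (2) says that the two losses assign the same score to every backbone once the linear layers are fitted. Hence an $\varepsilon$-minimizer of $R$ becomes an $\varepsilon$-minimizer of $S$ after refitting the last layer, and conversely.

## 6 CONCLUSION AND FUTURE WORK

We identified the encoder classes with an affine last layer on which MSE-DIET and spectral CL always agree, and found the sharp worst-case gap for general classes. We also gave a supervised loss that agrees with spectral CL on every class with a linear last layer. The datasets built for Theorem 4.3 have overlapping views and may give a small constant $c$, while Theorem 4.6 gives a large gap with disjoint views for one family of architectures. All of our results concern squared losses and make no claim about training dynamics or downstream accuracy. An analogous comparison of cross-entropy DIET with InfoNCE, and an empirical study of $\mathcal L_{soft}$, are left for future work.

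## A TECHNICAL CLARIFICATIONS

### A.1 NOTATION AND SETUP

The space $L^2([n])$ carries the uniform measure. For operators, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. We write $P_V$ for the orthogonal projection onto $V$, and $vv^*$ for the operator $u\mapsto\langle v,u\rangle v$. Subspaces converge when their projections converge. We set

$$K_V=KP_V,\qquad T_V=K_V^*K_V=P_VTP_V.$$

To an encoder $f$ and a head $W$ we attach operators $G:\mathbb R^m\to L^2(p)$ and $U:\mathbb R^m\to L^2([n])$, given by

$$Ga=\sqrt n\,a^\top f,\qquad (Ua)(i)=\sqrt n\,(Wa)_i .$$

Then $G^*G=n\,\mathbb E[ff^\top]$ and $U^*U=W^\top W$. The encoder $Af$ has operator $GA^\top$. As $A$ varies, this ranges over all operators from $\mathbb R^m$ into $V_f$.

### A.2 FINITE LISTS OF AUGMENTATIONS

A dataset with rational probabilities arises from a finite list of augmentations, possibly with repetitions. Our counterexamples can be taken in this form. In Appendix B.5 all parameters may be chosen rational. In Theorem 4.3 with rational $p$, rational datasets are dense among those with marginal $p$, and the constant $c$ defined in (8) is continuous in the dataset.

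## B PROOFS OF THE THEOREMS

### B.1 PROOF OF LEMMA 4.2

We first complete the square in all three losses.

**Lemma B.1.** *For every subspace $V\supset V_f$,*

$$D(f,W)=m-\operatorname{Tr}T_V+\|UG^*-K_V\|^2, \tag{3}$$

$$S(f)=m-\|T_V\|^2+\|GG^*-T_V\|^2, \tag{4}$$

$$R(f,W)=m-\|T_V\|^2+2\|G-K_V^*U\|^2+\|UU^*-K_VK_V^*\|^2. \tag{5}$$

*Proof.* The definitions give

$$\langle U,KG\rangle=n\,\mathbb E[e_y^\top Wf(x)],\qquad \|KG\|^2=n^2\,\mathbb E[\delta_{y,y'}f(x)^\top f(x')],$$

and $\|G^*G\|^2=n^2\,\mathbb E[(f(x)^\top f(x'))^2]$. Expanding the losses therefore yields

$$\begin{aligned}D&=m+\|UG^*\|^2-2\langle U,KG\rangle,\\ S&=m-2\|KG\|^2+\|G^*G\|^2,\\ R&=m+2\|G\|^2-4\langle U,KG\rangle+\|U^*U\|^2.\end{aligned} \tag{6}$$

Since $KG=K_VG$, we have $\langle U,KG\rangle=\langle UG^*,K_V\rangle$ and $\|KG\|^2=\langle GG^*,T_V\rangle$. Together with $\|G^*G\|=\|GG^*\|$, these give (3) and (4). Similarly,

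$$R=m+2\|G-K_V^*U\|^2-2\langle UU^*,K_VK_V^*\rangle+\|UU^*\|^2,$$

and $\|K_VK_V^*\|=\|T_V\|$ gives (5). $\square$

*Proof of Lemma 4.2.* Take $V=V_f$. The operator $G^*$ has kernel $V^\perp$, on which $K_V$ vanishes, so some $U$ satisfies $UG^*=K_V$. The operator $T_V$ is positive semidefinite, has image in $V$ and has rank at most $m$. It therefore equals $G'G'^*$ for some $G':\mathbb R^m\to V$. The two formulas now follow from (3) and (4).

If $U$ is an isometry and $UG^*=K_V$, then $GG^*=K_V^*K_V=T_V$. Conversely, if $GG^*=T_V$, then $G^*g\mapsto K_Vg$ is a well-defined isometry on $\operatorname{im}G^*$. It extends to an isometry $U$ on $\mathbb R^m$ because $m\le n$, and this $U$ satisfies $UG^*=K_V$.

Finally, a minimizing $A$ has $V_{Af}=\operatorname{im}T_V$ by (4). Hence $T_{V_{Af}}=T_V$. $\square$

### B.2 PROOF OF THEOREM 4.3

We first prove the rigidity theorem. We then reduce the comparison of the losses to a question about subspaces, and realize the required operators by datasets.

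For a positive semidefinite operator $Q$ and a subspace $V$, put

$$\ell_Q(V)=\operatorname{Tr}(P_VQ),\qquad q_Q(V)=\operatorname{Tr}(P_VQP_VQ).$$

The following statement is similar in spirit to the characterization of matroids by simultaneously optimal bases (Gale, 1968), although the proof does not use that result.

**Theorem B.2.** *Let $\mathcal V$ be a compact family of subspaces that together span a finite-dimensional Euclidean space $Z$. Let $k\ge2$ be the largest dimension of a member. Suppose that $\ell_Q$ and $q_Q$ have a common maximizer on $\mathcal V$ for every $Q\succeq0$ of rank at most $2k$. Then $\mathcal V$ contains every $k$-dimensional subspace of $Z$.*

*Proof.* Fix a $k$-dimensional subspace $E$ and a maximizer $V\in\mathcal V$ of $\ell_{P_E}$. In Steps 1 to 4 we assume $\dim V\ge2$ and prove that $P=P_V$ commutes with $P_E$. Define

$$\mathcal N=\{Q\succeq0:\ \operatorname{im}Q\subset V+E,\ \ V\text{ maximizes }\ell_Q\text{ on }\mathcal V\}.$$

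This is a closed convex cone of operators of rank at most $2k$, and it contains $P_E$. It also contains every $Q\succeq0$ with image in $V$, because such a $Q$ has $\ell_Q(V')\le\operatorname{Tr}Q=\ell_Q(V)$ for all $V'$. Below, $P'$ denotes $P_{V'}$.

**Step 1: $V$ maximizes $q_Q$ for every $Q\in\mathcal N$.** For $\epsilon>0$ let $Q_\epsilon=Q+\epsilon P$, and let $V'$ be a common maximizer of $\ell_{Q_\epsilon}$ and $q_{Q_\epsilon}$. We have $\ell_Q(V')\le\ell_Q(V)$ and $\operatorname{Tr}(P'P)\le\operatorname{Tr}P$, so both must be equalities.

The second equality gives $V\subset V'$, so $P'-P$ is a projection. The first then gives $Q(P'-P)=0$. Hence $Q_\epsilon(P'-P)=0$, and $P'Q_\epsilon P'=PQ_\epsilon P$. Thus $V$ maximizes $q_{Q_\epsilon}$. Now let $\epsilon\to0$.

**Step 2: if $Q\in\mathcal N$, then $QPQ\in\mathcal N$.** The operator $QPQ$ is positive semidefinite with image in $\operatorname{im}Q$. For $V'\in\mathcal V$, Cauchy–Schwarz and Step 1 give

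$$\ell_{QPQ}(V')=\big\langle Q^{1/2}P'Q^{1/2},\,Q^{1/2}PQ^{1/2}\big\rangle\le\sqrt{q_Q(V')\,q_Q(V)}\le q_Q(V)=\ell_{QPQ}(V).$$

**Step 3: rank-one members of $\mathcal N$.** Call a pair $(v,b)$ *admissible* if $v\in V$ is a unit vector, $b\perp V$, and $(v+b)(v+b)^*\in\mathcal N$. We claim:

$$\text{if }Q\in\mathcal N\text{ and }PQP\preceq P,\text{ then }\big(v,(I-P)Qv\big)\text{ is admissible for every unit }v\in V. \tag{7}$$

For $\epsilon>0$, set $Q_0=Q+(P-PQP)+\epsilon vv^*\in\mathcal N$ and $\Lambda=PQ_0P=P+\epsilon vv^*$. By Step 2, all the iterates $Q_{t+1}=Q_tPQ_t$ lie in $\mathcal N$. Induction gives

$$Q_t=Q_0P\Lambda^{2^t-2}PQ_0\qquad(t\ge1).$$

Divide by $(1+\epsilon)^{2^t-2}$ and let $t\to\infty$. This shows $(Q_0v)(Q_0v)^*\in\mathcal N$. Since $Q_0v=(1+\epsilon)v+(I-P)Qv$, letting $\epsilon\to0$ proves (7).

**Step 4: every admissible pair has $b=0$.** Let $(v,b)$ be admissible. Applying (7) to $Q=(v+b)(v+b)^*$ shows that $(v',\langle v,v'\rangle b)$ is admissible for every unit $v'\in V$.

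Because $\dim V\ge2$, we can join $v$ to any unit $v'\in V$ by a great-circle arc in $V$, of some angle $\vartheta$. Traversing the arc in $t$ equal steps shows that $(v',\cos^t(\vartheta/t)\,b)$ is admissible. Letting $t\to\infty$, we find that $(v',b)$ is admissible for every unit $v'\in V$.

Now take orthonormal $v_1,v_2\in V$ and put

$$Q=(v_1+b)(v_1+b)^*+(v_2+b)(v_2+b)^*\in\mathcal N .$$

Here $PQP=v_1v_1^*+v_2v_2^*\preceq P$. For $u=(v_1+v_2)/\sqrt2$ we have $(I-P)Qu=\sqrt2\,b$. So $(u,\sqrt2\,b)$ is admissible by (7). Repeating the argument, $(u,2^{t/2}b)$ is admissible for every $t\ge1$. By the definition of $\mathcal N$,

$$\|P'(u+2^{t/2}b)\|\le\|P(u+2^{t/2}b)\|=1\qquad\text{for all }V'\in\mathcal V\text{ and all }t.$$

Thus $P'b=0$ for all $V'\in\mathcal V$. These subspaces span $Z$, so $b=0$.

Applying (7) to $Q=P_E$ now gives $(I-P)P_EP=0$. Hence $P$ and $P_E$ commute.

**Step 5: connectedness.** Let $\varphi(E)=\max_{V\in\mathcal V}\operatorname{Tr}(P_VP_E)$. This is a continuous function on the Grassmannian of $k$-dimensional subspaces of $Z$, which is connected.

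If $\varphi(E)>1$, a maximizer $V$ has dimension at least $2$. By Steps 1 to 4, $P_VP_E$ is then a projection, so $\varphi(E)$ is an integer. Hence $\varphi$ takes values in $[0,1]\cup\{2,\dots,k\}$. It takes the value $k\ge2$ at a $k$-dimensional member of $\mathcal V$, so $\varphi\equiv k$.

Finally, $\operatorname{Tr}(P_VP_E)=k$ and $\dim V\le k$ force $V=E$. Thus every $E$ belongs to $\mathcal V$. $\square$

We now return to the setting of Theorem 4.3. Let $Z=\mathcal H\cap\mathbf 1^\perp$, and let $V_f^0$ be the span of the centered coordinates of $f$. Let $\mathcal V_0$ consist of all subspaces of dimension at most $m-1$ that lie in some $V_f^0$ with $f\in\mathcal F$. Let $\mathcal V$ be the closure of $\mathcal V_0$.

The family $\mathcal V$ is compact and depends on the dataset only through $p$. Its largest dimension is $k$, and it spans $Z$ when $m\ge2$. For $V\in\mathcal V$, let $\nu(V)\in\mathbb R^m$ list the number $1$ followed by the eigenvalues of $T$ compressed to $V$, in decreasing order and padded with zeros.

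**Lemma B.3.** *For each $V\in\mathcal V_0$, some $f\in\mathcal F$ has $\lambda(f)=\nu(V)$. For each $f\in\mathcal F$, some $V\in\mathcal V_0$ has $\lambda(f)\le\nu(V)$ entrywise.*

*Proof.* The operator $T$ fixes $\mathbf 1$ and preserves $\mathbf 1^\perp$. For $V\in\mathcal V_0$, the encoder whose coordinates are $\mathbf 1$, a basis of $V$, and zeros is an affine image of a member of $\mathcal F$. This proves the first claim.

For the second, let $V$ be spanned by the leading $\min\{m-1,\dim V_f^0\}$ eigenvectors of $T$ compressed to $V_f^0$. Then $\nu(V)$ lists the leading $m$ eigenvalues of $T$ compressed to $\mathbb R\mathbf 1\oplus V_f^0$. That space contains $V_f$, so eigenvalue interlacing gives the claim. $\square$

**Lemma B.4.** *The second alternative in (b) holds if and only if $\mathcal V$ contains every $k$-dimensional subspace of $Z$.*

*Proof.* Let $h_1,\dots,h_k$ be a basis of $E\subset Z$, and suppose $f_t\to(h_1,\dots,h_k,0,\dots,0)$ with $f_t\in\mathcal F$. The first $k$ centered coordinates of $f_t$ span members of $\mathcal V_0$ that converge to $E$.

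Conversely, given $h_1,\dots,h_k\in\mathcal H$, choose a $k$-dimensional $E\subset Z$ containing their centered versions. Take $V_t\in\mathcal V_0$ with $V_t\to E$. The encoder with coordinates $\mathbb E[h_j]+P_{V_t}h_j$ for $j\le k$, followed by zeros, is an affine image of a member of $\mathcal F$. It converges to $(h_1,\dots,h_k,0,\dots,0)$. $\square$

**Lemma B.5.** *For every $Q\succeq0$ on $Z$ of rank at most $n-1$, there is a dataset with marginal $p$ for which the compression of $T$ to $Z$ is a positive multiple of $Q$.*

*Proof.* Write $Q=\sum_a h_ah_a^*$ with at most $n-1$ functions $h_a\in Z$. Choose orthonormal mean-zero functions $\chi_a\in L^2([n])$. For small $\epsilon>0$,

$$\Pr(x,y)=\frac{p(x)}n\Big(1+\epsilon\sum_a\chi_a(y)h_a(x)\Big)$$

is positive and has the required marginals. For $g\in Z$ we get $Kg=\epsilon\sum_a\langle h_a,g\rangle\chi_a$. Hence $\langle g,Tg\rangle=\epsilon^2\langle g,Qg\rangle$. $\square$

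*Proof of Theorem 4.3.* By Lemmas 4.2 and B.3, on every dataset,

$$D^*=m-1-\max_{\mathcal V}\ell_T,\qquad S^*=m-1-\max_{\mathcal V}q_T.$$

Suppose (b) holds. Then some $V^\star\in\mathcal V$ has $\nu(V^\star)\ge\nu(V)$ entrywise for all $V\in\mathcal V$. If $k\le1$, take a maximizer of $\ell_T$. Otherwise, by Lemma B.4, take a leading $k$-dimensional eigenspace of $T$ compressed to $Z$.

Put $\mu=\nu(V^\star)$. By Lemma B.3, $\lambda(f)\le\mu$ for all $f\in\mathcal F$, and $\lambda(f_t)\to\mu$ along some sequence. Optimizing the last layer of $f_t$ for $S$ and then the head for $D$ proves (a), by Lemma 4.2. Moreover, a global minimizer of either loss must have $\lambda(f)=\mu$. The statement about isometries in Lemma 4.2 then gives both conclusions of Theorem 3.1.

Suppose (b) fails. Then $k\ge2$. By Lemma B.4 and Theorem B.2, there is $Q\succeq0$ of rank at most $2k\le n-1$ for which $\ell_Q$ and $q_Q$ have no common maximizer on $\mathcal V$. Take the dataset from Lemma B.5. By compactness,

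$$c=\min_{V\in\mathcal V}\Big[\big(\max_{\mathcal V}\ell_T-\ell_T(V)\big)+\big(\max_{\mathcal V}q_T-q_T(V)\big)\Big]>0. \tag{8}$$

Given $f\in\mathcal F$, the subspace $V$ from Lemma B.3 satisfies $D(f,W)\ge m-1-\ell_T(V)$ and $S(Af)\ge m-1-q_T(V)$ for all $W$ and $A$. This proves (1), so (a) fails. $\square$

### B.3 PROOF OF COROLLARY 4.4

*Proof.* Let $N=|\mathcal X|$. Since $M\ge3m\ge9$, we have $N\ge3$. Choose $a\in\mathbb R^d$ such that $a^\top x$ takes distinct values $t_1<\dots<t_N$ on $\mathcal X$. The functions $\mathbf 1$ and $(a^\top x-t_i)_+$ for $i<N$ form a triangular basis of $\mathbb R^{\mathcal X}$.

The first hidden layer can compute any two of these hinge functions. Later layers can pass them on unchanged, since they are nonnegative. Therefore $\mathcal H=\mathbb R^{\mathcal X}$ and $k\ge2$.

If (b) held, the map sending the parameters to the values of the first two outputs on $\mathcal X$ would have dense image in $\mathbb R^{2N}$. This map is semialgebraic. Semialgebraic maps do not increase dimension, and a semialgebraic set has the same dimension as its closure (Bochnak et al., 1998, §2.8). We would obtain $2N\le M$, a contradiction. So (b) fails, and Theorem 4.3 applies. $\square$

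### B.4 PROOF OF THEOREM 4.5

*Proof.* All sums run over $j\le r$, since the remaining eigenvalues vanish. Write $\lambda_j=\lambda_j(f)$ and $d_j=\mu_j-\lambda_j\ge0$. Use primes for the same quantities at a competitor $f'\in\mathcal F$.

For the first claim, Lemma 4.2 gives $S(f)=m-\sum\lambda_j^2$, $\sum d_j=\delta$ and $\sum\lambda_j'\le\sum\lambda_j$. The convex function $z\mapsto z(z-\mu_r)$ attains its maximum over $[0,\mu_j]$ at $\mu_j$. Therefore

$$\begin{aligned}\sum(\lambda_j'^2-\lambda_j^2)&\le\sum\big[\lambda_j'(\lambda_j'-\mu_r)-\lambda_j(\lambda_j-\mu_r)\big]\\&\le\sum\big[\mu_j(\mu_j-\mu_r)-\lambda_j(\lambda_j-\mu_r)\big]\\&=\sum d_j(2\mu_j-\mu_r-d_j)\\&\le(2\mu_1-\mu_r)\delta-\delta^2/r=\rho,\end{aligned}$$

where the last inequality uses $\sum d_j^2\ge\delta^2/r$. The supremum of the left side over $f'$ is $S(f)-S^*$.

For the second claim, Lemma 4.2 gives an isometry $W$ with $D(f,W)-D^*=\sum d_j-\delta$. It also gives $\sum\lambda_j^2\ge\sum\lambda_j'^2$. Hence

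$$\mu_r\sum d_j\le\sum(\mu_j^2-\lambda_j^2)\le\sum(\mu_j^2-\lambda_j'^2)=\sum d_j'(2\mu_j-d_j')\le2\mu_1\sum d_j'-\frac1r\Big(\sum d_j'\Big)^2 .$$

Let $\sum d_j'\to\delta$ and subtract $\mu_r\delta$ from both sides. This gives $\mu_r\big(D(f,W)-D^*\big)\le\rho$.

When every $\mu_j=1$, we have $r=m$ and $\delta=D^*$, which gives the last assertion. $\square$

### B.5 PROOF OF THEOREM 4.6

We build datasets on which isolating one view costs three neurons. The network must then choose between recognizing a few examples completely and many examples partially.

**The dataset.** Fix $t\in(s/m,1)$, an integer $L\ge1$ and $\eta\in(0,1)$. There are $n=s+m$ examples. Each owns a set of *sites* whose weights sum to one.

- Each of the $s$ examples of type I has $m$ *heavy* sites of weight $1/m$.
- Each of the $m$ examples of type II has $s$ heavy sites of weight $t/s$, and $L$ *light* sites of weight $(1-t)/L$.

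Number all the sites $j=1,2,\dots$, and let $w_j$ be their weights. To augment an example, draw one of its sites $j$ with probability $w_j$. With probability $1-\eta$, output the *central view* $(5j,1)$. Otherwise output $\eta^{-1}(5j+z,1)$, with $z$ uniform in $\{\pm1,\pm2\}$. Distinct sites have distinct views, so $x$ determines $y$.

A *selection* is a set $J$ of at most $sm$ heavy sites. Compute the total weight of $J$ within each example, and let $a_1(J)\ge\dots\ge a_m(J)$ be the $m$ largest totals.

**Lemma B.6.** *For every $\gamma\in(0,1)$, one can choose $L$ and $\eta\le\gamma$ so that the following hold.*

1. *For each selection $J$, some $f\in\mathcal F$ has $\lambda_l(f)=(1-\eta)a_l(J)$ for all $l$.*
2. *For each $f\in\mathcal F$, some selection $J$ has $\lambda_l(f)\le a_l(J)+\gamma$ for all $l$.*

*Proof.* On $\mathcal X$, the function

$$\big(x_1-(5j-1)x_2\big)_+-2\big(x_1-5jx_2\big)_++\big(x_1-(5j+1)x_2\big)_+$$

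is the indicator of the central view of site $j$. For each of the $m$ examples defining $a_1(J),\dots,a_m(J)$, let one output coordinate be the sum of these indicators over that example's sites in $J$. This uses at most $3sm$ neurons.

The coordinates have disjoint supports, and so do their images under $K$. Coordinate $l$ has squared norm $(1-\eta)a_l/n$, and its image has squared norm $(1-\eta)^2a_l^2/n$. This proves the first claim.

For the second, fix $f$. Every $g\in V_f$ has the form $g(\xi z,\xi)=\xi\,\bar g(z)$ for $\xi>0$, with $\bar g$ continuous and piecewise linear. The breakpoints of all these functions lie in one set of at most $3sm$ points, determined by the hidden layer. Call site $j$ *active* if the interval $(5j-2,5j+2)$ contains at least three points of this set. These intervals are disjoint, so at most $sm$ sites are active.

Let $\|g\|=1$ and $\kappa=(4n\eta/\min_jw_j)^{1/2}$. A noncentral view of site $j$ has probability $w_j\eta/(4n)$, and $g$ equals $\bar g(5j+z)/\eta$ there. Hence

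$$|\bar g(5j+z)|\le\kappa\qquad\text{for }z\in\{\pm1,\pm2\}.$$

Suppose $\bar g(5j)>3\kappa$. The average slopes of $\bar g$ on the four unit intervals from $5j-2$ to $5j+2$ are then, in order,

$$\le2\kappa,\qquad >2\kappa,\qquad <-2\kappa,\qquad \ge-2\kappa .$$

Each of these intervals has an interior point where the derivative obeys the same inequality. So the slope changes at least three times, and $j$ is active. Applying this also to $-g$, we get $|\bar g(5j)|\le3\kappa$ at every inactive site.

Let $\Pi$ be multiplication by the indicator of the central views of active sites. For every example $i$,

$$|K(g-\Pi g)(i)|\le3\kappa+\eta\cdot\kappa/\eta=4\kappa .$$

Thus $\|Kg\|\le\|K\Pi g\|+4\kappa$ for all unit $g\in V_f$.

Because $x$ determines $y$, the operator $K\Pi K^*$ is diagonal. Its $i$-th entry is $1-\eta$ times the weight of the active sites of example $i$. Let $J$ be the set of active heavy sites. Active light sites add at most $sm/L$ to any entry. The min-max principle for singular values now gives

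$$\sqrt{\lambda_l(f)}\le\sqrt{a_l(J)+sm/L}+4\kappa .$$

Taking $L$ large and then $\eta$ small completes the proof. $\square$

*Proof of Theorem 4.6.* Put $\alpha(J)=\sum_la_l(J)$ and $\beta(J)=\sum_la_l(J)^2$. These take finitely many values, which do not depend on $L$ or $\eta$. Let $J_{\rm I}$ and $J_{\rm II}$ consist of all heavy sites of type I and of type II, respectively. Each has $sm$ sites, and

$$\alpha(J_{\rm I})=\beta(J_{\rm I})=s,\qquad\alpha(J_{\rm II})=mt,\qquad\beta(J_{\rm II})=mt^2 .$$

Since $t/s>1/m$, the selection $J_{\rm II}$ is the unique maximizer of $\alpha$.

If $t^2<s/m$, then $J_{\rm I}$ is the unique maximizer of $\beta$. Indeed, a type I example with $h$ selected sites contributes at most $(h/m)^2\le h/m$. A type II example with $1\le h\le s$ selected sites contributes at most $(ht/s)^2\le ht^2/s<h/m$. So $\beta(J)\le|J|/m\le s$, with equality throughout only for $J_{\rm I}$.

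Apply Lemma B.6 and put $\tau=3m\gamma$. Every $f$ has a selection $J$ with

$$\sum_l\lambda_l(f)\le\alpha(J)+\tau,\qquad\sum_l\lambda_l(f)^2\le\beta(J)+\tau .$$

Every selection $J$ has an encoder whose two sums are at least $\alpha(J)-\tau$ and $\beta(J)-\tau$. By Lemma 4.2,

$$|D^*-(m-mt)|\le\tau,\qquad S^*\le m-s+\tau .$$

Suppose $D(f,W)\le D^*+\tau$. The selection of $f$ then has $\alpha(J)\ge mt-3\tau$, which forces $J=J_{\rm II}$ for small $\gamma$. Consequently, for every $A$,

$$S(Af)-S^*\ge s-mt^2-2\tau .$$

Choose $t$ slightly above $s/m$, and then $\gamma$ small. This makes $D^*$ arbitrarily close to $m-s$. It also makes both the lower bound and $D^*(1-D^*/m)$ arbitrarily close to $s-s^2/m$. The first claim follows.

Now suppose $t^2<s/m$ and $S(f)\le S^*+\tau$. The selection of $f$ has $\beta(J)\ge s-3\tau$, which forces $J=J_{\rm I}$ for small $\gamma$. Consequently, for every $W$,

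$$D(f,W)-D^*\ge mt-s-2\tau .$$

Choose $t$ slightly below $\sqrt{s/m}$, and then $\gamma$ small. This makes $D^*$ arbitrarily close to $m-\sqrt{sm}$. It also makes both the lower bound and $D^*(1-D^*/m)$ arbitrarily close to $\sqrt{sm}-s$. The second claim follows, and the smaller of the two values of $\tau$ serves for both datasets. $\square$

### B.6 PROOF OF THEOREM 5.1

*Proof.* We treat values, global minimizers and critical points in turn.

**Values.** Let $V=V_f$. The operator $K_VK_V^*$ has rank at most $m$, so it equals $UU^*$ for some $U$. The operator $K_V^*U$ maps into $V$, so it is the operator of some encoder $Af$. Both squared residuals in (5) can therefore vanish together. Thus $\min_{A,W}R(Af,W)=m-\|T_V\|^2$, and Lemma 4.2 gives (2).

**Global minimizers.** Let $(f,W)$ minimize $R$, and put $V=V_f$ and $C=U^*U=W^\top W$. By (5), $G=K_V^*U$ and $UU^*=K_VK_V^*$. So $UC^\dagger U^*$ is the projection onto $\operatorname{im}U=\operatorname{im}K_V$. The operator $\tilde G=GC^{\dagger/2}$ of $C^{\dagger/2}f$ therefore satisfies

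$$\tilde G\tilde G^*=K_V^*UC^\dagger U^*K_V=T_V .$$

By (4) and (5), $S(C^{\dagger/2}f)=R(f,W)=S^*$.

Conversely, let $f$ minimize $S$, and put $V=V_f$ and $C=G^*G$. By Lemma 4.2 and (3), some isometry $U_0$ has $U_0G^*=K_V$. Set $U=U_0C^{1/2}$. Then

$$U^*U=C,\qquad UU^*=K_VK_V^*,\qquad K_V^*U=GC^{1/2}.$$

By (5), the corresponding head has $R(C^{1/2}f,W)=m-\|T_V\|^2=S^*$.

**Critical points.** Write $G=\Phi B^\top$, where $\Phi a=\sqrt n\,a^\top h_\theta$. Let $\dot\Phi$ range over the partial derivatives of $\Phi$ with respect to $\theta$. Differentiating (6), a triple $(B,\theta,W)$ is critical for $R$ exactly when

$$KG=UU^*U,\qquad\Phi^*N=0,\qquad\langle N,\dot\Phi B^\top\rangle=0,\qquad\text{where }N=G-K^*U. \tag{9}$$

Likewise, a pair $(\tilde B,\theta)$ with $\tilde G=\Phi\tilde B^\top$ is critical for $S$ exactly when

$$\Phi^*\tilde N=0,\qquad\langle\tilde N,\dot\Phi\tilde B^\top\rangle=0,\qquad\text{where }\tilde N=\tilde G\tilde G^*\tilde G-T\tilde G. \tag{10}$$

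Assume (9), and let $C=U^*U$. From $G^*N=B\Phi^*N=0$ we get $G^*G=(KG)^*U=C^2$. Thus $G$, $U$ and $N$ all vanish on $\ker C$. Set $\tilde B=C^{\dagger/2}B$. Then $\tilde G=GC^{\dagger/2}$ and $\tilde G^*\tilde G=C$, so

$$\tilde N=GC^{1/2}-K^*UC^{1/2}=NC^{1/2}.$$

It follows that $\Phi^*\tilde N=0$ and

$$\langle\tilde N,\dot\Phi\tilde B^\top\rangle=\langle NC^{1/2}C^{\dagger/2},\dot\Phi B^\top\rangle=\langle N,\dot\Phi B^\top\rangle=0 .$$

This is (10).

Now assume (10), and let $C=\tilde G^*\tilde G$. From $\tilde G^*\tilde N=0$ we get $\tilde G^*T\tilde G=C^2$. Set $B=C^{1/2}\tilde B$ and $U=K\tilde GC^{\dagger/2}$. Then

$$U^*U=C,\qquad UC=K\tilde GC^{1/2}=KG,\qquad N=\tilde NC^{\dagger/2}.$$

Hence $\Phi^*N=0$. Since $\tilde N$ vanishes on $\ker C$, we also have $\langle N,\dot\Phi B^\top\rangle=\langle\tilde N,\dot\Phi\tilde B^\top\rangle=0$. This is (9).

In both directions, $\|G\|^2=\langle U,KG\rangle=\|K\tilde G\|^2=\operatorname{Tr}C^2$ and $U^*U=\tilde G^*\tilde G=C$. Substituting into (6) shows that $R$ and $S$ both equal $m-\operatorname{Tr}C^2$ at the corresponding points. $\square$
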